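# Bayesian Detection in Tree Networks with Long-Range Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the detection of a constant signal in stationary Gaussian noise by sensors on a grid. The sensors are organized as a tree of nested cubes, whose relays send one bit each. The noise spectrum is comparable to $|\omega|^{-a}$, with $0\le a<1$, and performance is optimized over all strategies. Under short memory ($a=0$), with growing lowest-level clusters and odd branching factors, a level with branching factor $r$ multiplies the Bayesian error exponent by $(r+1)/(2r)$, as it does for independent noise. Long memory ($a>0$) changes this completely. We determine the optimal exponent up to constant factors for every such tree, of any height, whose clusters exceed a fixed size. For growing clusters, we give a necessary and sufficient condition for the tree to attain the full exponent of the unquantized centralized detector. The condition holds at any height if all branching factors grow, and fails if the root has bounded degree. The known preference for small branching factors is thus reversed. Trees of bounded degree have a phase transition, which for binary relays and fractional Gaussian noise occurs at Hurst index $3/4$.

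**Index Terms**

Decentralized detection, correlated observations, long-range dependence, error exponent, tree network.

## I. INTRODUCTION

We consider sensors that are spread over a region and must decide between two hypotheses $H_0$ and $H_1$. To keep links short, neighboring sensors report to a local relay, neighboring relays report to a higher relay, and so on up to a fusion center. Each relay forwards a single bit. We ask how much of the centralized error exponent survives when the observations are spatially correlated.

The question is well understood for conditionally independent observations. Tay, Tsitsiklis and Win [1] showed that a tree of bounded height has an exponentially small Bayesian error probability. Its exponent is generally worse than that of the parallel configuration [2], unlike what happens under the Neyman-Pearson criterion [3]. For Gaussian data and the strategies analyzed in [1], each level with a large branching factor costs a factor of two, and small branching factors cost less. With bounded degrees and binary messages the decay is subexponential [4]–[6]. The case of correlated observations is left open in [1].

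Dependence makes the design problem NP-hard [7], and threshold rules can be suboptimal even for two Gaussian sensors [8]. Error exponents for dependent data have mostly been obtained for centralized or parallel detectors, or for prescribed quantizers [9]–[12]. We know of no earlier characterization of the optimal Bayesian exponent of a multilevel tree under dependence. The following example shows what we prove in the simplest case.

**Example 1 (Sensors on a Line).** Let $n$ equally spaced sensors observe $\pm\mu$ in fractional Gaussian noise with Hurst index $H\in[1/2,1)$. The centralized error probability is $\exp(-\Theta(n^{2-2H}))$. As in [1], compare Design I, which has a fixed odd number $r\ge3$ of relays, with Design II, which has $n^{2/3}$ relays.

If $H=1/2$, the noise is white. Design I keeps the fraction $(r+1)/(2r)$ of the centralized exponent, and Design II keeps one half. For every $H>1/2$ the ranking is reversed. Design I loses a fixed fraction under every strategy, whereas Design II asymptotically loses nothing, even if the sensors also send only one bit.

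Now let clusters of a sufficiently large constant size feed a balanced binary tree. The optimal value of $-\log P_e$ has order
$$\sqrt n\quad (H<3/4,\ H\neq 1/2),\qquad \sqrt n/\log n\quad(H=3/4),\qquad n^{2-2H}\quad(H>3/4).$$
The first order is the one known for independent observations [5]. The last is the centralized order. $\square$

The mechanism is as follows. A hierarchy of majority votes errs when the noise is large on a thin, finely interleaved set of sensors. With independent noise, the cost of this event is proportional to the size of the set, which roughly halves at each level. With long memory, raising the noise on such a set can cost as much as raising it everywhere. Which case applies is decided by an explicit series $R_T$, with one term for each level of the tree.

Several ingredients have precedents. Our converse builds on the product-of-exponents argument of Kanoria and Montanari [4] for independent bits. We add a chain rule that lets it absorb common noise at every scale. Hidden variables that restore conditional independence are used in [13]. The alternation of tie-breaking rules comes from [6], and staggered (dithered) thresholds are familiar in distributed estimation and sampling [14], [15]. The view of rare events of strongly correlated fields in terms of capacity, and the split of a field into local and global parts, appear in level-set percolation [16]. The series $R_T$ is analogous to the effective resistance of a tree [17].

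Section II describes the model. Section III proves a bound for arbitrary strategies. Section IV introduces majority strategies and treats short memory. Section V finds the order of the optimal exponent under long memory, and Section VI characterizes the trees that lose nothing. Section VII concludes.

## II. PROBLEM FORMULATION

There is one sensor at each site of $Q=\{1,\dots,m\}^d$, and $n=m^d$. The hypotheses have fixed priors $\pi_0,\pi_1>0$. Sensor $i$ observes $X_i=-\mu+Z_i$ under $H_0$ and $X_i=\mu+Z_i$ under $H_1$, where $\mu>0$ is fixed. The following assumption holds throughout.

**Assumption 1.** *The field $Z$ is centered, stationary and Gaussian, with*
$$\mathbb E Z_iZ_j=(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{\mathrm i(i-j)\cdot\omega}f(\omega)\,d\omega,\qquad f(\omega)=|\omega|^{-a}f_0(\omega).$$
*Here $0\le a<1$, and $f_0$ is bounded, bounded away from zero, and continuous at the origin.*

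We speak of *short memory* if $a=0$ and of *long memory* if $a>0$. For $d=1$, the restriction $a<1$ is forced by integrability, and fractional Gaussian noise has $a=2H-1$.

A tree $T$ of height $h\ge1$ is specified by side lengths $\ell_1<\dots<\ell_h=m$, where $b_k=\ell_k/\ell_{k-1}\ge2$ is an integer for $k\ge2$. The leaves are the sensors. The level $k$ nodes are the cubes of side $\ell_k$ that tile $Q$, and each node reports to the cube of the next level that contains it. A node of level $k\ge2$ thus has $r_k=b_k^d$ immediate predecessors. The level 1 cubes are called *clusters*.

Every non-leaf node outputs one bit, which is an arbitrary measurable function of the messages it receives. The bit of the root is the decision. Leaves may send their observations unquantized, which only strengthens our converse results. All our long memory strategies use one bit per leaf.

Let $E(T)=-\log P_e^*(T)$, where $P_e^*(T)$ is the infimum of the error probability over all strategies. Let $E_C$ be the corresponding quantity for a detector that sees all of $X$. For $k\ge2$ put
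$$q_k=\frac1{r_k}\max_{1\le p\le r_k}\sqrt{p(r_k+1-p)},$$
the maximum being over integers. Then $q_k>1/2$ and $q_kr_k\ge\sqrt2$, and $q_k=(r_k+1)/(2r_k)$ for odd $r_k$. For $1\le k\le h$, define
$$g_k=\prod_{i>k}q_i,\qquad G_k=\prod_{i>k}q_ir_i=\frac{ng_k}{\ell_k^d}.$$
Note that $\sum_{i\ge k}G_i\le4G_k$. Our long memory results are stated in terms of
$$R_T=\sum_{k=1}^h\frac{\ell_k^a}{ng_k}=\frac{m^a}{n}(1+\varepsilon_T),\qquad \varepsilon_T=\sum_{k=1}^{h-1}\frac{(\ell_k/m)^a}{g_k}.\tag{1}$$
The $k$th term of $R_T$ equals $\ell_k^{a-d}/G_k$. Hence
$$R_T\le C\ell_1^{a-d}.\tag{2}$$
Here and below, $c$ and $C$ are positive constants that may depend on $d$, $f$, $\mu$ and the priors, but not on the tree. We write $\asymp$ for equality up to such constants.

Let $K$ be the covariance matrix of $(Z_i)_{i\in Q}$. Besides the Euclidean norm $\|\cdot\|$, we use the dual pair of norms
$$\|y\|_K^2=\langle y,Ky\rangle,\qquad \|u\|_*^2=\langle u,K^{-1}u\rangle.$$
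Put
$$V=V(m)=\min\{\|w\|_K^2:\langle w,\mathbf 1\rangle=1\}=\|\mathbf 1\|_*^{-2}.$$
The minimizer is $w^*=VK^{-1}\mathbf 1$. The statistic $\langle w^*,X\rangle$ is sufficient, so $E_C\sim\mu^2/(2V)$ as $m\to\infty$.

Let $\Pi_k$ be the orthogonal projection that averages over each level $k$ cube, with $\Pi_0=I$. Set $D_k=\Pi_{k-1}-\Pi_k$ for $k<h$, and $D_h=\Pi_{h-1}$. The $D_k$ are mutually orthogonal projections that sum to $I$. The next two lemmas are proved in the Appendix. The first is a version of the Haar characterization of Sobolev norms. For $d=1$, the asymptotics of $V$ in the second are classical [18].

**Lemma 1.** *(a) If $a>0$, then in the positive semidefinite order,*
$$c\sum_{k=1}^h\ell_k^a\Pi_k\preceq K\preceq C\sum_{k=1}^h\ell_k^aD_k.\tag{3}$$
*In particular, $K\preceq Cm^aI$ and $V\asymp m^a/n$, and the average of $Z$ over a cube of side $\ell$ has variance at most $C\ell^{a-d}$.*

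*(b) If $a=0$ and $\eta>0$, then for all sufficiently large $\ell_1$,*
$$(1-\eta)f_0(0)\Pi_1\preceq K,\qquad \Pi_1K\Pi_1\preceq(1+\eta)f_0(0)\Pi_1.$$
*In particular, $V\sim f_0(0)/n$.*

**Lemma 2.** *Let $a>0$. Then $m^{d-a}V(m)$ has a positive finite limit. For each $\eta>0$ there is a $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=1$ such that the weights $w_i=\psi(i/m)/n$ satisfy $\limsup_m\|w\|_K^2/V\le1+\eta$.*

## III. A BOUND FOR ARBITRARY STRATEGIES

In this section, we bound $E(T)$ from above. The errors of a possibly randomized test $Y$ are $\alpha=\mathbb P_0(Y=1)$ and $\beta=\mathbb P_1(Y=0)$.

**Definition 1.** *Let $\mathcal R_s$ be the set of $(\alpha,\beta)\in[0,1]^2$ such that, for every $\rho>0$, either $\alpha\ge e^{-s\rho}$ or $\beta\ge e^{-s/\rho}$. An observation is $s$-limited if the errors of every test based on it lie in $\mathcal R_s$.*

The set $\mathcal R_s$ consists of the points on or above the curve $\rho\mapsto(e^{-s\rho},e^{-s/\rho})$, including its endpoints $(0,1)$ and $(1,0)$. For positive $\alpha$ and $\beta$, membership means that $\log\alpha\,\log\beta\le s^2$. The logarithm of the absolute slope of the curve is $s\rho-s/\rho-2\log\rho$, which is nondecreasing in $\rho$ when $s\ge1$. Hence $\mathcal R_s$ is convex for $s\ge1$.

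Let $\bar\Phi$ be the standard normal tail function, and let $L(t)=-\log\bar\Phi(t)$. The usual lower bound on Mills' ratio gives $L(t)\le t^2/2+t+1$ for $t\ge0$.

**Lemma 3.**

*(i) An observation with laws $N(\mp x,\Sigma)$ is $L(t)$-limited, where $t^2=\langle x,\Sigma^{-1}x\rangle$.*

*(ii) Suppose that $U$ is $s$-limited, and that $U'$ is $s'$-limited conditionally on each value of $U$. Then $(U,U')$ is $(s+s')$-limited.*

*(iii) Suppose that $r_k$ bits are independent under each hypothesis, and that each is $s$-limited with $s\ge1$. Then they are jointly $q_kr_ks$-limited.*

*Proof:* (i) The nonconstant Neyman-Pearson tests have errors $(\bar\Phi(t+y),\bar\Phi(t-y))$, $y\in\mathbb R$. It therefore suffices to show that $L$ is log-concave. The function $1/L'(t)=\int_0^\infty e^{-ty-y^2/2}dy$ is log-convex, so $L'$ is log-concave. By Prékopa's theorem [19], so is $L(t)=\int_{-\infty}^tL'$.

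(ii) Fix a test and a $\rho>0$. Let $\alpha(u)$ and $\beta(u)$ be the errors conditioned on $U=u$, and let $A=\{u:\alpha(u)\ge e^{-s'\rho}\}$. Outside $A$ we have $\beta(u)\ge e^{-s'/\rho}$. Thus
$$\alpha\ge e^{-s'\rho}\,\mathbb P_0(A),\qquad \beta\ge e^{-s'/\rho}\,\mathbb P_1(A^c).$$
The indicator of $A$ is a test based on $U$, so $\mathbb P_0(A)\ge e^{-s\rho}$ or $\mathbb P_1(A^c)\ge e^{-s/\rho}$.

(iii) We follow the argument of [4]. Write $r=r_k$, and complement bits where necessary so that $\alpha_i+\beta_i\le1$. Each $(\alpha_i,\beta_i)$ is then a convex combination of $(0,1)$, $(1,0)$ and a point of the curve. Each bit is therefore a randomized function of a bit whose errors lie on the curve. So we may assume that $(\alpha_i,\beta_i)=(e^{-s\rho_i},e^{-s/\rho_i})$, with $\rho_1\le\dots\le\rho_r$.

By the Neyman-Pearson lemma and convexity, it suffices to consider deterministic likelihood ratio tests. These are monotone in the bits, and the constant ones are trivial. For a nonconstant monotone test, there is a $p$ such that the input $1^p0^{r-p}$ gives 1 and the input $1^{p-1}0^{r-p+1}$ gives 0. Then
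$$\alpha\ge\prod_{i\le p}\alpha_i\ge e^{-sp\rho_p},\qquad \beta\ge\prod_{i\ge p}\beta_i\ge e^{-s(r+1-p)/\rho_p}.$$
Hence $\log\alpha\,\log\beta\le s^2p(r+1-p)$. ∎

The next result holds for any positive definite covariance matrix $K$.

**Proposition 1.** *Let $1\le k_0\le h$, and let $\lambda_k\ge0$ be such that $K'=K-\sum_{k=k_0}^{h-1}\lambda_k\Pi_k$ is positive definite. Put*
$$V'=\frac1{\langle\mathbf 1,K'^{-1}\mathbf 1\rangle},\qquad R=V'+\sum_{k=k_0}^{h-1}\frac{\lambda_k}{ng_k}.$$
*Then, for every $\eta\in(0,1]$,*
$$E(T)\le(1+\eta)\frac{\mu^2}{2R}+\frac{6G_{k_0}}{\eta}+\log\frac1{\min(\pi_0,\pi_1)}.\tag{4}$$

*Proof:* Let $\mu_h=\mu V'/R$, and let $\mu_k=\mu\lambda_k/(ng_kR)$ for $k_0\le k<h$. These numbers sum to $\mu$. Assign to the root a vector $U\sim N(\mp\mu_h\mathbf 1,K')$. Assign to each node $v$ of level $k\in[k_0,h-1]$ a scalar $U_v\sim N(\mp\mu_k,\lambda_k/\ell_k^d)$. Take all of these to be independent under each hypothesis. Then $U+\sum_vU_v\mathbf 1_v$ has the law of $X$ under each hypothesis, so we may use it as the data.

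Put $t_h^2=\mu_h^2/V'$. For $k<h$, put $t_k^2=\mu_k^2\ell_k^d/\lambda_k$, with $t_k=0$ if $\lambda_k=0$. Define
$$s_{k_0}=t_{k_0}^2/2+t_{k_0}+1,\qquad s_k=t_k^2/2+t_k+1+q_kr_ks_{k-1}\quad(k>k_0).$$
We claim that the bit of a node $v$ of level $k\ge k_0$ is $s_k$-limited, for all fixed values of the variables assigned to the nodes strictly above $v$.

At level $k_0$, the data in the cube $v$ are then a function of the variable assigned to $v$, and Lemma 3(i) applies. At a higher level, fix also the variable assigned to $v$. The incoming bits now depend on disjoint sets of independent variables. By induction and Lemma 3(iii), they are jointly $q_kr_ks_{k-1}$-limited. Parts (i) and (ii) of the lemma complete the induction.

Taking $\rho=1$ at the root gives $\max(\alpha,\beta)\ge e^{-s_h}$, where
$$s_h=\sum_{k\ge k_0}G_k(t_k^2/2+t_k+1).$$
Finally, $\sum_kG_kt_k^2=\mu^2/R$, $t_k\le\eta t_k^2/2+1/(2\eta)$, and $\sum_{k\ge k_0}G_k\le4G_{k_0}$. These give (4). ∎

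## IV. MAJORITY STRATEGIES AND SHORT MEMORY

In a *majority strategy*, a node of level $k\ge2$ sends 1 if and only if it receives at least $p_k$ ones, where $p_k$ is $\lfloor(r_k+1)/2\rfloor$ or $\lceil(r_k+1)/2\rceil$. The two choices give reciprocal values of $p_k/(r_k+1-p_k)$, both in $[1/2,2]$. Working down from the root, we choose the $p_k$ so that
$$\frac12\le\prod_{i>k}\frac{p_i}{r_i+1-p_i}\le2\qquad\text{for all }k.$$

**Definition 2.** *Starting from the root, select $p_k$ immediate predecessors of each selected node of level $k\ge2$. The set $S$ of all sensors in the selected clusters is a 1-coalition. A 0-coalition is defined in the same way, with $r_k+1-p_k$ in place of $p_k$. We write $\nu_S$ for the uniform probability vector on $S$.*

If the root outputs $j$, there is a $j$-coalition all of whose clusters send $j$. A coalition of either kind selects at least half of the predecessors of each selected node. Its number of level $k$ nodes is within a factor $\sqrt2$ of $G_k$. Therefore, for $1\le k\le h$,
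$$\Pi_{k-1}\nu_S\le2\Pi_k\nu_S\ \text{ entrywise},\qquad \|\Pi_k\nu_S\|^2\le\frac{\sqrt2}{ng_k}=\frac{\sqrt2}{G_k\ell_k^d}.\tag{5}$$
Since $\|D_ky\|\le\|\Pi_{k-1}|y|\|$, it follows that
$$\|D_ky\|^2\le\frac{C}{ng_k}\qquad\text{whenever }|y|\le\nu_S\text{ entrywise.}\tag{6}$$
Given the selected nodes of level $i+1$, those of level $i$ form a subset of a set of at most $2\sqrt2G_i$ nodes. Hence
$$\#\{\Pi_k\nu_S: S\text{ a coalition}\}\le e^{CG_k}.\tag{7}$$

We can now show that, under short memory, the loss per level found in [1] persists and no strategy can reduce it.

**Theorem 1.** *Let $a=0$. Consider a sequence of trees with $h\ge2$ and $\ell_1\to\infty$. Suppose either that all $b_k$ are odd, or that $h$ is fixed and $\min_kb_k\to\infty$. Then*
$$E(T)\sim E_C\prod_{k=2}^hq_k.$$
*In the second case, $E(T)/E_C\to2^{1-h}$.*

*Proof:* By Lemma 1(b), $E_C\sim n\mu^2/(2f_0(0))$. We also have $ng_1\to\infty$ and $G_1=o(ng_1)$.

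For the upper bound, apply Proposition 1 with $k_0=1$, $\lambda_1=(1-2\eta)f_0(0)$, and all other $\lambda_k$ equal to zero. Lemma 1(b) shows that $K'$ is positive definite. Use $R\ge\lambda_1/(ng_1)$, and let $\eta\to0$.

For the lower bound, let each cluster send the sign of its average observation, and use the majority strategy above it. An error requires $|\langle\nu_S,Z\rangle|\ge\mu$ for some coalition $S$. In both cases of the theorem $|S|\sim ng_1$, so the variance of $\langle\nu_S,Z\rangle$ is at most $(1+o(1))f_0(0)/(ng_1)$. A union bound using (7) completes the proof. ∎

## V. THE OPTIMAL EXPONENT UNDER LONG MEMORY

From now on $a>0$. The union bound just used is no longer adequate, because $G_1$ can be far larger than $E_C$. We replace it by a separate union bound at each scale.

Complete the majority strategy as follows. Each leaf sends 1 if its observation exceeds a threshold $t$, and each cluster sends 1 if at least half of its leaves do. On input $x$, the root then outputs 1 if and only if $M(x)>t$. Here $M$ is an iterated order statistic, which does not depend on $t$ and satisfies $M(x+y\mathbf 1)=M(x)+y$.

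For $\delta>0$, let $\varphi(y)=\min\{1,\max\{0,y/\delta\}\}$, applied entrywise to vectors. Define
$$F(x)=\max_{S,\pm}\ \langle\nu_S,\varphi(\pm x)\rangle,$$
where $S$ ranges over the coalitions of both kinds. We have
$$|M(x)|>\delta\ \Rightarrow\ F(x)\ge\tfrac12,\qquad F(x+u)\le F(x)+\delta^{-1}\max_S\langle\nu_S,|u|\rangle.\tag{8}$$

**Lemma 4.** *For every $\delta>0$ there are $\gamma,c_\delta>0$ and $\ell^*$ such that every tree with $\ell_1\ge\ell^*$ satisfies*
$$\mathbb P\big(F(Z)>\tfrac12-\gamma\big)\le\exp(-c_\delta/R_T).$$

*Proof:* Define $\gamma>0$ by $\mathbb E\varphi(Z_i)=1/2-4\gamma$. Almost everywhere, the gradient $y$ of $F$ satisfies $|y|\le\nu_S/\delta$ for some $S$. By (3) and (6), $\|y\|_K^2\le CR_T/\delta^2$. In view of Gaussian concentration (Theorem 4 in the Appendix), it suffices to prove that $\mathbb EF(Z)\le1/2-2\gamma$.

Write $Z=Z^\flat+Z^\sharp$, where the two fields are independent with spectral densities $\min(f,\Lambda)$ and $(f-\Lambda)_+$. The variance $\sigma^2$ of $Z_i^\sharp$ tends to zero as $\Lambda\to\infty$. The vector $|D_kZ^\sharp|$ is constant on level $k-1$ cubes, so (8) and (5) give
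$$F(Z)\le F(Z^\flat)+\frac2\delta\sum_{k=1}^h\max_S\langle\Pi_k\nu_S,|D_kZ^\sharp|\rangle.\tag{9}$$

The variance of $Z_i^\flat$ is at most that of $Z_i$, so each $\langle\nu_S,\varphi(\pm Z^\flat)\rangle$ has mean at most $1/2-4\gamma$. The covariance matrix of $Z^\flat$ is at most $\Lambda I$, so the variance proxy of this variable is at most $C\Lambda/(\delta^2G_1\ell_1^d)$. By (7) and the maximal inequality in Theorem 4,
$$\mathbb EF(Z^\flat)\le\tfrac12-4\gamma+C\delta^{-1}(\Lambda/\ell_1^d)^{1/2}.$$

Next, fix $k$ and $\nu=\Pi_k\nu_S$. The mean of $\langle\nu,|D_kZ^\sharp|\rangle$ is at most $2\sigma$ if $k=1$. For $k\ge2$ it is at most $C\ell_{k-1}^{(a-d)/2}$, by the last assertion of Lemma 1(a). The gradient of $z\mapsto\langle\nu,|D_kz|\rangle$ has the form $D_ky$ with $|y|\le\nu$. The covariance matrix of $Z^\sharp$ is at most $K$, so the variance proxy is at most
$$\sup_{|y|\le\nu}\|D_ky\|_K^2\le C\ell_k^a\|\nu\|^2\le C\ell_k^{a-d}/G_k.$$
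By (7), taking the maximum over $\nu$ adds at most $C\ell_k^{(a-d)/2}$ to the mean. Summing the geometric series in (9), we obtain
$$\mathbb EF(Z)\le\tfrac12-4\gamma+\frac C\delta\Big((\Lambda/\ell_1^d)^{1/2}+\sigma+\ell_1^{(a-d)/2}\Big).$$
Choose first $\Lambda$ and then $\ell^*$ sufficiently large. ∎

**Theorem 2.** *Let $0<a<1$. There is an $\ell^*$ such that every tree with $\ell_1\ge\ell^*$, of any height and with any branching factors, satisfies*
$$E(T)\asymp\frac1{R_T}=\frac{n^{1-a/d}}{1+\varepsilon_T}.$$
*This order is attained by the majority strategy in which each leaf sends the sign of its observation.*

*Proof:* An error of this strategy requires $|M(Z)|\ge\mu$. The lower bound follows from (8) and Lemma 4, with $\delta=\mu/2$.

For the upper bound, put $\theta=\ell_1^{(a-d)/2}$. By (2), $\theta/R_T\ge1=G_h$ once $\ell_1$ is large. Let $k_0$ be the least $k$ with $G_k\le\theta/R_T$. The levels below $k_0$ contribute little to $R_T$:
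$$\sum_{k<k_0}\frac{\ell_k^{a-d}}{G_k}\le\frac{R_T}{\theta}\sum_k\ell_k^{a-d}\le C\theta R_T.$$
By (3), we can choose $c_0>0$ such that $c_0\sum_k\ell_k^a\Pi_k\preceq K/4$. Apply Proposition 1 with $\lambda_k=c_0\ell_k^a$. This gives
$$E(T)\le(1+\eta)\frac{\mu^2}{2R}+\frac{C\theta}{\eta R_T},\qquad R\ge V'+c_0\varepsilon_T\frac{m^a}n-C\theta R_T.\tag{10}$$
Since $V'\ge3V/4\ge cm^a/n$, we have $R\ge cR_T$ when $\theta$ is small. Take $\eta=1$. ∎

For a constant branching factor the series in (1) is geometric, and we obtain a phase transition.

**Corollary 1.** *Let $0<a<1$. Fix $\ell_1\ge\ell^*$ and $b\ge2$. Let $b_k=b$ for all $k\ge2$, and write $r$ and $q$ for the common values of $r_k$ and $q_k$. As $h\to\infty$,*
$$E(T)\asymp\begin{cases}n^{1-a/d},&b^aq>1,\\ n^{1-a/d}/\log n,&b^aq=1,\\ n^{\log_r(rq)},&b^aq<1,\end{cases}$$
*where the constants may also depend on $b$ and $\ell_1$.*

For $d=1$ and $b=2$ we have $q=2^{-1/2}$. The transition is then at $a=1/2$, that is, at $H=3/4$, as stated in Example 1. For quadtrees in the plane it is at $a=\log_2(4/\sqrt6)\approx0.71$.

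## VI. LOSSLESS TREE SEQUENCES

We call a sequence of trees *lossless* if $E(T)/E_C\to1$. Theorem 2 shows that $\varepsilon_T$ governs the order of this ratio. We now show that it also decides whether the ratio tends to one.

**Theorem 3.** *Let $0<a<1$. A sequence of trees with $h\ge2$ and $\ell_1\to\infty$ is lossless if and only if $\varepsilon_T\to0$. In that case, the centralized exponent is attained with one bit on every link, including the links of the leaves.*

In the proof, $b=b_h$, $r=r_h$ and $\ell=\ell_{h-1}$, and $v$ ranges over the immediate predecessors of the root.

### A. Sufficiency

*Proof:* Suppose that $\varepsilon_T\to0$. Since $\varepsilon_T\ge b^{-a}$, we have $b\to\infty$. Fix $\eta\in(0,\mu/2)$, take $\psi$ and $w$ from Lemma 2, and let $w(v)=\sum_{i\in v}w_i$. The parameters $B$, $J$ and $\delta$ below are fixed, and will be chosen at the end.

*The strategy.* Index the cubes $v$ by $\{0,\dots,b-1\}^d$. If the first index of $v$ is congruent to $p\in\{0,\dots,J-1\}$ modulo $J$, the subtree of $v$ runs the majority strategy of Section V with leaf threshold
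$$t_p=-B+(2p+1)B/J.$$
Let $Y_v$ be its output, and let $M_v$ and $F_v$ be the functions $M$ and $F$ of this subtree. The root decides by the sign of
$$W=B\sum_vw(v)(2Y_v-1).$$
The thresholds are chosen so that, for every real $y$,
$$\Big|\frac BJ\sum_{p=0}^{J-1}\big(2\cdot\mathbb 1\{y>t_p\}-1\big)-[y]_B\Big|\le\frac BJ,\tag{11}$$
where $[y]_B$ is the point of $[-B,B]$ nearest to $y$.

By Lemma 4, (2) and stationarity, $\mathbb P(F_v(Z)>1/2-\gamma)\to0$ uniformly in $v$. Markov's inequality gives a set $\mathcal G$ with $\mathbb P(Z\in\mathcal G)\ge1/2$, such that each $z\in\mathcal G$ has $F_v(z)\le1/2-\gamma$ for all but $o(r)$ nodes $v$.

We will show that $W(z+x)$ is close to $\langle w,x\rangle$ whenever $z\in\mathcal G$ and $\|x\|_*\le2\mu/\sqrt V$. All estimates are uniform in such $z$ and $x$. Let $A_v$ be the average of $x$ over $v$. Lemma 1(a) gives
$$\frac1r\sum_vA_v^2\le\frac{\|x\|^2}n\le C.\tag{12}$$

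*Adjacent averages are close.* Let $e$ be the first coordinate vector. Let $y$ be supported on the sites $i$ for which both $i$ and $i+\ell e$ lie in $Q$. Since $f(\omega)|e^{\mathrm i\ell\omega_1}-1|^2\le C\ell^a$, we have $\|y(\cdot-\ell e)-y\|_K^2\le C\ell^a\|y\|^2$. By duality,
$$\sum_i(x_{i+\ell e}-x_i)^2\le C\ell^a\|x\|_*^2,$$
the sum being over the same sites. Summing over pairs $v,v'$ that are adjacent in direction $e$, we get
$$\frac1r\sum(A_{v'}-A_v)^2\le Cb^{-a}\to0.\tag{13}$$

*Most subtrees track their averages.* Let $\mathcal V$ be the set of $v$ with $F_v(z)\le1/2-\gamma$ and $|M_v(z+x)-A_v|>\delta$. By (8), the subtree of each $v\in\mathcal V$ has a coalition $S_v$ with $\langle\nu_{S_v},|x-A_v\mathbf 1|\rangle\ge\gamma\delta$. Put
$$y=\frac1r\sum_{v\in\mathcal V}\operatorname{sgn}(x-A_v\mathbf 1)\,\nu_{S_v},\qquad y'=(I-\Pi_{h-1})y,$$
where the product is entrywise. Then $\langle y',x\rangle\ge\gamma\delta|\mathcal V|/r$.

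On the other hand, $D_hy'=0$. For $k<h$, applying (6) in each subtree gives $\|D_ky'\|^2=\|D_ky\|^2\le C/(ng_k)$. By (3), $\|y'\|_K^2\le C\varepsilon_Tm^a/n$. Hence
$$\gamma\delta|\mathcal V|/r\le\|y'\|_K\|x\|_*\le C\sqrt{\varepsilon_T}\to0.\tag{14}$$

*The root recovers the linear statistic.* Partition the nodes $v$ into runs of $J$ consecutive cubes in direction $e$, leaving out $o(r)$ nodes. Each run uses every threshold once. Call a run good if its averages $A_v$ differ by at most $\delta$, and all its nodes satisfy $|M_v(z+x)-A_v|\le\delta$. By (13), (14) and the definition of $\mathcal G$, all but $o(r)$ nodes lie in good runs.

Let $A$ be the mean of the $A_v$ in a good run. By monotonicity and (11), the mean of $B(2Y_v-1)$ over the run is within $2\delta+B/J$ of $[A]_B$. Moreover, $|[A]_B-A|\le A^2/B$.

The weights $w(v)$ are at most $\|\psi\|_\infty/r$ in absolute value, and vary by $o(1/r)$ within a run. By (12) and the smoothness of $\psi$, we have $\langle w,x\rangle=\sum_vw(v)A_v+o(1)$. The nodes outside good runs contribute $o(1)$ to $W$. By (12) and the Cauchy-Schwarz inequality, they also contribute $o(1)$ to $\sum_vw(v)A_v$. Altogether,
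$$|W(z+x)-\langle w,x\rangle|\le\|\psi\|_\infty\Big(2\delta+\frac BJ+\frac CB\Big)+o(1).$$
Choose $B$, and then $J$ and $\delta$, so that the right side is eventually at most $\eta$.

*The error probability.* Let $\rho=(\mu-2\eta)/\|w\|_K$. Since $\langle w,\mathbf 1\rangle\to1$, eventually $\rho\le\mu/\sqrt V$. Suppose that $Z=z+u$, with $z\in\mathcal G$ and $\|u\|_*\le\rho$. The preceding estimate applies to $x=\pm\mu\mathbf 1+u$, and gives
$$\pm W\ge\mu\langle w,\mathbf 1\rangle-(\mu-2\eta)-\eta>0$$
for large $n$. The decision is then correct. By Gaussian isoperimetry, $P_e\le\bar\Phi(\rho)$. Therefore
$$\liminf\frac{E(T)}{E_C}\ge\frac{(1-2\eta/\mu)^2}{1+\eta},$$
and $\eta$ is arbitrary. A diagonal choice of the parameters gives a single sequence of one-bit strategies that attains the centralized exponent. ∎

### B. Necessity

*Proof:* Suppose that $\varepsilon_T$ is bounded away from zero along a subsequence. Passing to a further subsequence, we may assume that $b\to\infty$ or that $b$ is constant. We show that $\limsup E(T)/E_C<1$ in each case.

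*Case 1: $b\to\infty$.* We use (10), in which now $\theta\to0$. It suffices to prove that $V'\ge(1-o(1))V$. Indeed, this gives $R\ge(1-o(1))(1+c\varepsilon_T)V$, and we can then take $\eta$ small.

Let $N=K-K'$, and write $\|y\|_N^2=\langle y,Ny\rangle$. We have $N\preceq K/4$ and $N\preceq C\ell^aI$. Every $y$ with $\langle y,\mathbf 1\rangle=1$ satisfies
$$\|y\|_K^2=V+\|y-w^*\|_K^2.\tag{15}$$
Let $w$ be the weights of Lemma 2 for a tolerance $\eta'$, normalized to have sum one. Then $\|w\|_N^2=O(\ell^a/n)=o(V)$. By (15), $\|w-w^*\|_N^2\le(\eta'+o(1))V$. Since $\eta'$ is arbitrary, $\|w^*\|_N^2=o(V)$. For every $y$ with sum one, it follows that
$$\|y\|_N^2\le o(V)+\tfrac12\|y-w^*\|_K^2.$$
Subtracting this from (15) gives $V'\ge(1-o(1))V$.

*Case 2: $b$ is constant.* We construct two noise components, each carrying a fixed share of the signal. The first is seen by a single relay, and the second is hidden from that relay.

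Choose $v$ with $\langle\mathbf 1_v,w^*\rangle\ge1/r$, and let $\tilde u_1=\mathbf 1_v$. The lower bound in (3) gives $\|\tilde u_1\|_*\le C/\sqrt V$.

Let $w_v^*$ be the optimal weights for the cube $v$, extended by zero, and let $u_0=Kw_v^*/V(\ell)$. Then $u_0=1$ on $v$, and $\|u_0\|_*^2=1/V(\ell)$. By Lemma 2,
$$\langle u_0,w^*\rangle\le\sqrt{V(m)/V(\ell)}\to b^{(a-d)/2}<1.$$
Thus $\tilde u_2=\mathbf 1-u_0$ vanishes on $v$, and satisfies $\langle\tilde u_2,w^*\rangle\ge c$ and $\|\tilde u_2\|_*\le C/\sqrt V$. The constants in this case may depend on $b$.

Put $y=\mu K^{-1}\mathbf 1=\mu w^*/V$, and let $\tau=c'/\sqrt V$. If the constant $c'>0$ is small enough, there are multiples $u_j$ of $\tilde u_j$ with $\langle u_j,y\rangle=\tau$ and $\|u_j\|_*\le1/2$. Then
$$K''=K-u_1u_1^{\mathsf T}-u_2u_2^{\mathsf T}\succeq K/2,\qquad \mu\mathbf 1=K''y+\tau u_1+\tau u_2.$$
We may therefore write $X=U+U_1u_1+U_2u_2$, with independent $U\sim N(\mp K''y,K'')$ and $U_j\sim N(\mp\tau,1)$. The minimum of the two densities of $U$ has integral $2\bar\Phi(t)$, where
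$$t^2=\langle y,K''y\rangle=\mu^2/V-2\tau^2.$$

Fix a strategy and a value of $U$. The bit $Y_v$ is a function of $U_1$, and the decision is a function of $(Y_v,U_2)$. Label each point $x\in\{-1/4,0,1/4\}$ with a most likely value of $Y_v$ when $U_1\sim N(x\tau,1)$. Two points $x<x'$ receive the same label $j$. The set $\{U_1:Y_v=j\}$ then has Lebesgue measure at least one within distance 2 of $x\tau$, and likewise within distance 2 of $x'\tau$. Hence
$$\mathbb P_0(Y_v=j\mid U)\ge e^{-(1+x)^2\tau^2/2-O(\tau)},\qquad \mathbb P_1(Y_v=j\mid U)\ge e^{-(1-x')^2\tau^2/2-O(\tau)}.$$
Let $x''=-(x+x')/2$. Each of the numbers
$$\tfrac12\big[(1+x)^2+(1+x'')^2\big],\qquad \tfrac12\big[(1-x')^2+(1-x'')^2\big]$$
is at most $1-(x'-x)/2+1/16\le15/16$. So on the set $\{Y_v=j,\ |U_2-x''\tau|\le1\}$, the conditional density of $(Y_v,U_2)$ is at least $\exp(-15\tau^2/16-O(\tau))$ under both hypotheses. The sum of the two conditional error probabilities obeys the same bound. Integrating over $U$, we obtain
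$$\alpha+\beta\ge2\bar\Phi(t)\,e^{-15\tau^2/16-O(\tau)}.$$
Therefore $E(T)\le\mu^2/(2V)-\tau^2/16+O(V^{-1/2})$. Since $\tau^2$ is a fixed multiple of $1/V$, the proof is complete. ∎

If the height is bounded, then $\varepsilon_T$ is within a constant factor of $b_h^{-a}$. If $b_k^a\ge4$ for all $k\ge2$, then $b_h^{-a}\le\varepsilon_T\le4b_h^{-a}$ at any height, because $q_k>1/2$. This gives a simple design rule.

**Corollary 2.** *Let $0<a<1$, $h\ge2$ and $\ell_1\to\infty$. Suppose that the height is bounded, or that $b_k\ge4^{1/a}$ for all $k\ge2$. Then the sequence is lossless if and only if the degree of the fusion center tends to infinity.*

## VII. CONCLUSION

We studied the Bayesian performance of one-bit trees of nested cubes in stationary Gaussian noise, with no restriction on the strategies. Under short memory, each level with a large branching factor halves the exponent. Under long memory, the order of the exponent is given by the series (1), and the same series identifies the trees that match the centralized detector. Height need not cost anything, and a large branching factor at the fusion center becomes necessary for optimality.

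Several questions remain. We have not found the limiting value of $E(T)/E_C$ when $\varepsilon_T$ stays between two positive constants, or the rate of convergence in Theorem 3. We have also not treated spectral singularities with $a\ge1$ in dimension two or higher, non-Gaussian fields, or hypotheses that differ in their covariances.

## APPENDIX

### A. Some Gaussian Tools

We use the following standard facts; see [20, Chs. 2 and 5].

**Theorem 4.** *Let $Z\sim N(0,\Sigma)$, with $\Sigma$ positive definite.*

*(a) If $F$ is Lipschitz and $\langle\nabla F,\Sigma\nabla F\rangle\le\sigma^2$ almost everywhere, then $\mathbb Ee^{\lambda(F(Z)-\mathbb EF(Z))}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We call $\sigma^2$ a variance proxy. In particular, $\mathbb P(F(Z)>\mathbb EF(Z)+x)\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$. The maximum of $N$ such variables has expectation at most their largest mean plus $\sigma\sqrt{2\log N}$.*

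*(b) If $\mathbb P(Z\in\mathcal G)\ge1/2$, then with probability at least $1-\bar\Phi(\rho)$ we can write $Z=z+u$, with $z\in\mathcal G$ and $\langle u,\Sigma^{-1}u\rangle\le\rho^2$.*

### B. Proof of Lemma 1

Extend vectors on $Q$ by zero. For $j\ge0$, let $P_j$ be the projection of $\ell^2(\mathbb Z^d)$ onto the frequencies $\pi2^{-j-1}<|\omega|_\infty\le\pi2^{-j}$. By Assumption 1,
$$\|y\|_K^2\asymp\sum_j2^{ja}\|P_jy\|^2.$$
We claim the operator norm bounds
$$\|P_jD_k\|\le C\min\{1,(\ell_k/2^j)^{1/2}\},\qquad \|P_j\Pi_k\|\le C\min\{1,(2^j/\ell_k)^{1/2}\}.\tag{16}$$

For $k<h$, the discrete Poincaré inequality on the level $k$ cubes gives
$$\|D_kP_ju\|\le C\ell_k\|\nabla P_ju\|\le C\ell_k2^{-j}\|u\|.$$
For $k=h$, every $y$ supported on $Q$ has $|\hat y|^2\le n\|y\|^2$, so $\|P_jy\|^2\le(m2^{-j})^d\|y\|^2$. These imply the first bound.

For the second, let $y=\Pi_ky$. A shift by $t$ steps along a coordinate axis changes $y$ by at most $4(t/\ell_k)\|y\|^2$ in squared norm. At each frequency of $P_j$, some coordinate satisfies $|\omega_l|>\pi2^{-j-1}$. For that coordinate, the average of $|e^{\mathrm it\omega_l}-1|^2$ over $1\le t\le2^{j+2}$ is at least one. Averaging over $t$ and summing over the axes gives $\|P_jy\|^2\le C(2^j/\ell_k)\|y\|^2$.

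Suppose that $0<a<1$, and let $\kappa(x)=\min\{x^{a/2},x^{(a-1)/2}\}$. By (16),
$$2^{ja/2}\|P_jy\|\le C\sum_k\kappa(2^j/\ell_k)\,\ell_k^{a/2}\|D_ky\|,$$
$$\ell_k^{a/2}\|\Pi_ky\|\le C\sum_j\kappa(\ell_k/2^j)\,2^{ja/2}\|P_jy\|.$$
Both $2^j$ and $\ell_k$ grow at least geometrically, so the two arrays of values of $\kappa$ have bounded row and column sums. By the Schur test, they are bounded operators on $\ell^2$. This proves (3). The remaining claims in (a) follow by taking $h=1$, using uniform weights for the upper bounds and $\|\Pi_hw\|^2=\langle w,\mathbf 1\rangle^2/n$ for the lower bound.

Now let $a=0$. Choose $j_0$ such that $f$ is within a factor $1\pm\eta/2$ of $f_0(0)$ for $|\omega|_\infty\le\pi2^{-j_0}$, and put $P=\sum_{j<j_0}P_j$. By (16), $\zeta=\|P\Pi_1\|$ tends to zero as $\ell_1\to\infty$. This gives the upper bound in (b). For the lower bound, note that
$$\|\Pi_1y\|^2\le\big(\|(I-P)y\|+\zeta\|Py\|\big)^2\le(1+\zeta)\big(\|(I-P)y\|^2+\zeta\|Py\|^2\big),$$
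whereas
$$\|y\|_K^2\ge(1-\eta/2)f_0(0)\|(I-P)y\|^2+c\|Py\|^2.$$
The asymptotics of $V$ follow as in (a). ∎

### C. Proof of Lemma 2

Define
$$I(\psi)=\frac{f_0(0)}{(2\pi)^d}\int_{\mathbb R^d}|\hat\psi(\xi)|^2|\xi|^{-a}d\xi.$$
Let $I^*$ be its infimum over $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=1$. For $w_i=\psi(i/m)/n$, Poisson summation shows that $\hat w(\omega)-\hat\psi(m\omega)$ decays faster than any power of $m$, uniformly on $[-\pi,\pi]^d$. By dominated convergence, $m^{d-a}\|w\|_K^2\to I(\psi)$. Hence $\limsup m^{d-a}V\le I^*$.

Conversely, let $\chi$ be a smooth probability density with compact support in $(-\tau,\tau)^d$, and put $\psi=\sum_iw_i^*\chi(\cdot-i/m)$. This function has integral one and is supported in an open cube of side $1+2\tau$. By scaling, $I^*\le(1+2\tau)^{d-a}I(\psi)$. Moreover,
$$I(\psi)=\frac{m^{d-a}}{(2\pi)^d}\int_{[-\pi,\pi]^d}|\widehat{w^*}(\omega)|^2\Big[f_0(0)\sum_{p\in\mathbb Z^d}\frac{|\hat\chi(m(\omega+2\pi p))|^2}{|\omega+2\pi p|^a}\Big]d\omega.$$
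The bracket is at most $(1+o(1))f(\omega)$, uniformly in $\omega$. Indeed, the terms with $p\ne0$ sum to $o(1)$, and $f$ is bounded below. For $p=0$, use $|\hat\chi|\le1$ and the continuity of $f_0$ near the origin, and the decay of $\hat\chi$ elsewhere.

Thus $I^*\le(1+2\tau)^{d-a}\liminf m^{d-a}V$. Letting $\tau\to0$ gives $m^{d-a}V\to I^*$, and $I^*>0$ by Lemma 1(a). Any $\psi$ with $I(\psi)\le(1+\eta)I^*$ has the required property. ∎
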